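# Weighted Score Functions beyond One Parameter: Rigidity and the Exact Price of Tuning-Free Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Xie and Xu weighted the Poisson score so that it has unit variance and is still the gradient of a loss. The Lasso penalty can then be fixed in advance. We show that an exponential family has such a loss if and only if, up to a linear map, it is a product of one-parameter families. For other families we ask how much any Fisher consistent loss must give up. In $K$-class logistic regression, a pre-specified penalty multiplies the sample size needed for variable selection by exactly $K-1$ in the worst case, and a convex loss attains this factor. If no class has probability above $\gamma$, even an oracle penalty costs a factor close to $1+K\gamma^2$ when $\gamma$ is small, and a convex square-root estimator attains it. For Ising models the factor is at most polynomial in the number of nodes, but can be exponential for every convex loss.

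## 1 Introduction

Multinomial logistic regression is the standard model for a response with $K$ categories. It is also what remains of $K$ Poisson regressions after conditioning on their total. More generally, let $\{p_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be a parametric family. Given the covariates, let $y_1,\dots,y_n$ be independent with
$$y_i\sim p_{\theta_i},\qquad \theta_i=\theta^*+x_i\beta^*,\qquad (x_i\beta)_k=\sum_{j=1}^p x_{ikj}\beta_{kj}.\tag{1.1}$$

When $p$ is large and $\beta^*$ is sparse, the usual estimator is a Lasso (Tibshirani, 1996; Friedman et al., 2010) with an unpenalized intercept:
$$\min_{\theta,\beta}\ f_n(\theta,\beta)+\lambda\|\beta\|_1,\qquad f_n(\theta,\beta)=\frac1n\sum_{i=1}^nL(y_i,\theta+x_i\beta).\tag{1.2}$$
The level $\lambda$ has to dominate the gradient of $f_n$ at the true parameter. For the negative log-likelihood, the size of this gradient depends on unknown parameters.

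The square-root Lasso (Belloni et al., 2011) removes this dependence in linear regression. Jia, Xie and Xu (2017) read it as a weighting of the score and obtained a convex loss for Poisson regression whose gradient has constant variance. They suggested that the idea should apply to other models, especially heteroscedastic ones. Sardy, van Cutsem and van de Geer (2026, Theorem 9) extended it to all one-parameter exponential families. In one dimension every weighted score has an antiderivative. For $d\ge2$ a vector field need not be a gradient, and these works do not say what is possible there.

We first classify the exponential families to which the construction extends (Theorem 3.1). We then define the *price* of a loss and optimize it over all losses with an unbiased gradient. For the multinomial model we find it exactly (Theorem 3.2), and we show that tuning $\lambda$ does not remove it (Theorem 3.3). Theorem 3.4 treats all families with binary sufficient statistics. Theorem 3.7 proves that, for convex losses, the price is the sharp sample size factor for variable selection.

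Integrability is a known obstacle in other problems. Holland (1973) showed that covariance stabilizing transformations need not exist. His question concerns a change of parameter, whereas we keep the model and change the loss. Li and McCullagh (1994) studied estimating functions that are gradients, and Dimitriadis et al. (2020) found an efficiency gap between M- and Z-estimation of vector functionals. The loss that proves optimal here is also known. It is the loss of AdaBoost.MR (Schapire and Singer, 1999) and a case of minimum probability flow (Sohl-Dickstein et al., 2011). To our knowledge, the classification, the lower bounds and the optimality of this loss are new.

Section 2 defines the price, Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Weighted scores and the price of a loss

### 2.1 Notations

Write $\partial_k=\partial/\partial\theta_k$ and let $e_k$ be the $k$th unit vector. A natural exponential family has densities $p_\theta(y)=\exp\{\theta^Ty-A(\theta)\}$ with respect to a base measure, and $\Theta$ is the interior of its natural parameter space. Its mean and covariance are $\mu=\nabla A$ and $\Sigma=\nabla^2A$. It is minimal if its support lies in no hyperplane.

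A *loss* is a measurable function $L(y,\theta)$, twice continuously differentiable in $\theta$, whose gradient $\psi=\nabla_\theta L$ is square integrable and satisfies $E_\theta\psi(y,\theta)=0$ for all $\theta$. This is the first-order condition for Fisher consistency. Put
$$v_k=E_\theta\psi_k^2,\quad h_k=-E_\theta[\psi_k\,\partial_k\log p_\theta],\quad I_k=E_\theta(\partial_k\log p_\theta)^2,\quad \rho_k=h_k/\sqrt{I_k}.$$
We require $h_k>0$. The expected Hessian is $H=E_\theta\nabla^2_\theta L$. For an exponential family with finite support, differentiating $E_\theta\psi=0$ gives
$$H=-E_\theta[\psi\,(y-y_0)^T]\quad\text{for every fixed }y_0,\qquad h_k=H_{kk}.\tag{2.1}$$
Convexity always refers to $\theta$, and is assumed only where stated.

### 2.2 The Poisson weighted score revisited

Up to a constant factor, the loss of Jia, Xie and Xu is $2(ye^{-\theta/2}+e^{\theta/2})$. Its derivative is $(\mu-y)/\sqrt\mu$, which has variance one for every $\theta$.

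In an exponential family, we call $L$ a *weighted score loss* if
$$\psi(y,\theta)=W(\theta)(\mu(\theta)-y)$$
for a matrix function $W$ and all $y$ in the support. We call it *pivotal* if $H$ is positive semidefinite and the covariance of $\psi$ is a nonsingular matrix that does not depend on $\theta$.

### 2.3 The price of a loss

To exclude noise variables, $\lambda$ must exceed a multiple of $\max_j\sqrt{v_j}$. A signal in coordinate $k$, measured in units of $I_k^{-1/2}$, moves the gradient at rate $\rho_k$. We therefore define the *price* and the *oracle price* of $L$ by
$$\Pi(L)=\frac{\sup_{\theta}\max_jv_j(\theta)}{\inf_{\theta}\min_k\rho_k(\theta)^2},\qquad \Pi^\circ(L)=\sup_\theta\frac{\max_jv_j(\theta)}{\min_k\rho_k(\theta)^2}.$$
The first corresponds to a penalty fixed in advance, and the second to a penalty that may depend on $\theta$.

By the Cauchy–Schwarz inequality, as in Godambe (1960), $\rho_k^2\le v_k$. Hence $1\le\Pi^\circ(L)\le\Pi(L)$. For $d=1$, the price is one exactly when $\psi$ is a constant multiple of the standardized score. The Poisson loss above is thus the essentially unique optimal one.

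On a finite sample space $\mathcal Y$ we shall use the convex loss
$$L_\star(y,\theta)=2\sum_{y'\in\mathcal Y}\sqrt{p_\theta(y')/p_\theta(y)},\tag{2.2}$$
where $p_\theta$ now denotes the probability mass function.

## 3 Rigidity, exact prices and selection thresholds

We first determine when the Poisson construction can be repeated.

**Theorem 3.1 (Rigidity).** *For a minimal exponential family, the following are equivalent.*

1. *A pivotal weighted score loss exists on some nonempty open subset of $\Theta$.*
2. *A pivotal weighted score loss exists on $\Theta$.*
3. *For some invertible matrix $B$, the coordinates of $By$ are independent under every $p_\theta$.*

The multinomial family has $\mathcal Y=\{e_1,\dots,e_K\}$, $\Theta=\mathbb R^K$ and class probabilities $\pi_k=e^{\theta_k}/\sum_je^{\theta_j}$. For $K\ge3$ it is not a product. The next theorem measures the cost exactly.

**Theorem 3.2 (Pre-specified penalty).** *In the multinomial family with $K\ge2$ classes, every loss, convex or not, satisfies*
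$$\Pi(L)\ \ge\ K-1\ =\ \Pi(L_\star).$$
*If $\Pi$ is computed only over parameters with $\max_k\pi_k/\min_k\pi_k\le M$, where $M>1$, then*
$$\Pi(L)^{-1/2}\le\frac1{\sqrt{K-1}}+\frac{2(\log M+\sqrt K)}{\sqrt M-1}.\tag{3.1}$$

Cross-validation, or an increasing transformation of $f_n$ such as a square root, only changes the effective value of $\lambda$. Such devices are limited by the oracle price. For $1/K\le\gamma\le1$, let $\Pi^\circ_\gamma$ be the oracle price over $\Theta_\gamma=\{\theta:\max_k\pi_k\le\gamma\}$.

**Theorem 3.3 (Oracle penalty).** *In the multinomial family, let $m=\lfloor1/\gamma\rfloor+1$. Every loss satisfies*
$$\Pi_\gamma^\circ(L)\ \ge\ 1+\frac{K-m}{m^2}\ \ge\ (1-\gamma)^2(1+K\gamma^2).$$
*In particular, $\Pi^\circ(L)\ge(K+2)/4$. Conversely, for $\gamma<1$,*
$$\Pi_\gamma^\circ(L_\star)\le(1-\gamma)^{-2}(1+K\gamma^2).$$

**Remark.** As $K\to\infty$, the best oracle price stays bounded if and only if $\gamma=O(K^{-1/2})$. It tends to one if and only if $\gamma=o(K^{-1/2})$. No lower bound on the class probabilities is needed.

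Next let $\mathcal Y\subset\{0,1\}^d$ carry arbitrary positive base weights, with no coordinate constant. Call two points of $\mathcal Y$ neighbours if they span an edge of its convex hull. Define
$$D=\max_{y\in\mathcal Y,\ j\le d}\#\{y'\text{ a neighbour of }y:\ y'_j\ne y_j\},\qquad N_j=\#\{y\in\mathcal Y:y_j=1\}.$$

**Theorem 3.4 (Binary statistics).** *In every such family:*

1. *There is a weighted score loss with $\Pi(L)\le d^2$.*
2. *Every convex loss has $\Pi(L)\ge D$.*
3. *$\Pi(L_\star)\le\max_jN_j(|\mathcal Y|-N_j)$.*

When both the mean and the variance of a normal response are modelled, the price is not even finite.

**Proposition 3.5.** *For the family $N(\theta_1,e^{2\theta_2})$, $\theta\in\mathbb R^2$, every loss has $\Pi(L)=\infty$.*

We now give the price its statistical meaning. Consider (1.1) under the following conditions.

**(I)** The family is a fixed exponential family with finite support $\mathcal Y$ and no constant coordinate. The $x_{ikj}$ are independent uniform signs.

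**(II)** As $n\to\infty$, $p\to\infty$ and $\delta_n=\sqrt{2\log p/n}\to0$. The intercept $\theta^*$ and the nonempty support $T$ of $\beta^*$ are fixed. For a constant $a>0$ and fixed signs,
$$\beta^*_{kj}=\pm\,a\,\delta_n/\sqrt{I_k(\theta^*)},\qquad (k,j)\in T.$$

**(III)** The loss is fixed and convex, and depends on $\theta$ only through $p_\theta$. Each $H(\theta)$ is positive definite on $V=\operatorname{span}(\mathcal Y-\mathcal Y)$.

The loss $L_\star$ satisfies (III). We say that a program *succeeds* if it has a minimizer and every minimizer has support $T$.

**Lemma 3.6.** *Assume (I)–(III), and put*
$$\tau_-=\max_j\sqrt{v_j(\theta^*)},\qquad \tau_+=a\min_{(k,j)\in T}\rho_k(\theta^*).$$
*Fix $\eta>0$. With probability tending to one, the following holds simultaneously for all $\lambda=\tau\delta_n\ge0$. If $\tau_-+\eta\le\tau\le\tau_+-\eta$, then (1.2) succeeds. If $\tau<\tau_--\eta$ or $\tau>\tau_++\eta$, then no minimizer has support $T$.*

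**Theorem 3.7 (Selection thresholds).** *Assume (I)–(III).*

1. *If $a^2>\Pi(L)$, one deterministic sequence $\lambda_n$ makes (1.2) succeed with probability tending to one for every $\theta^*$ and $T$. If $a^2<\Pi(L)$, then for every deterministic sequence there are $\theta^*$ and $T$ for which the success probability has lower limit zero.*
2. *If $a^2<\Pi^\circ(L)$, there are $\theta^*$ and $T$ for which, with probability tending to one, no $\lambda\ge0$ succeeds. In the multinomial family the same holds with $\Pi^\circ_\gamma(L)$ and $\theta^*\in\Theta_\gamma$.*
3. *If $a>1$, some procedure that does not know $\theta^*$ recovers $T$ with probability tending to one. If $a<1$ and $T=\{(k,J)\}$ with $J$ uniform on $\{1,\dots,p\}$, every procedure recovers $T$ with probability tending to zero.*

For given coefficients and given $p$, the number $a^2$ is proportional to $n$. So the price is the worst-case factor by which the required sample size exceeds the information-theoretic one.

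**Corollary 3.8.** *Assume (I) and (II) for the multinomial family, and fix $c>1$.*

1. *With $L_\star$ and $\lambda=c\sqrt{K-1}\,\delta_n$, the program (1.2) succeeds with probability tending to one whenever $a>c\sqrt{K-1}$. For $a<\sqrt{K-1}$, no loss satisfying (III) does so for all $\theta^*$ and $T$ with a pre-specified penalty.*
2. *With $L_\star$ and $\gamma<1$, the square-root program*
$$\min_{\theta,\beta}\ \sqrt{8f_n(\theta,\beta)}+c\sqrt{1+K\gamma^2}\;\delta_n\|\beta\|_1\tag{3.2}$$
*is convex. It succeeds with probability tending to one whenever $\theta^*\in\Theta_\gamma$ and $a>c\sqrt{1+K\gamma^2}/(1-\gamma)$. For $a<(1-\gamma)\sqrt{1+K\gamma^2}$, every loss satisfying (III) fails along its entire Lasso path for some $\theta^*\in\Theta_\gamma$ and $T$.*

**Remark.** The lower bounds concern a fixed loss with one common penalty level. They do not apply to methods that estimate a separate scale for each coefficient, such as that of Ivanoff et al. (2016) or the procedure in Theorem 3.7(3). Nor do they cover criteria with a biased gradient, which do not estimate the parameters of (1.1).

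## 4 Examples

**Families with no pivotal weighted score.** A minimal product family in dimension $d$ has at least $2^d$ support points. The minimal form of the multinomial family has $d+1$, so Theorem 3.1 excludes it for $K\ge3$. The two-parameter normal, gamma, beta and von Mises families are excluded too. Their sufficient statistics lie on strictly convex curves, while an infinite product set contains three collinear points.

**A reference category does not help.** Take $\mathcal Y=\{0,e_1,\dots,e_{K-1}\}$. Both bounds in Theorem 3.4(2)–(3) equal $K-1$, so the best convex price is again $K-1$.

**Ising models.** For a graph on $q$ nodes and $z\in\{0,1\}^q$, let $y$ list the $z_a$ and the products $z_az_b$ over edges. For a connected set of nodes $U$, the function
$$\sum_{a\notin U}z_a+\sum_{\text{edges }ab\text{ inside }U}(z_a-z_b)^2$$
is linear in $y$ and nonnegative. It vanishes only at $z=0$ and $z=1_U$, so these two points are neighbours. Hence $D$ is at least the number of connected sets containing a given node.

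For a star, the best convex price therefore lies between $2^{q-1}$ and $4^{q-1}$. Without convexity the best price is at most $(2q-1)^2$.

## 5 Proofs

**Proof of Theorem 3.1.** A linear change $\theta=G\tilde\theta$, $\tilde y=G^Ty$ preserves weighted score losses. It replaces the covariance $C$ of $\psi$ by $G^TCG$, and $H$ by $G^THG$.

Under (3) we may therefore assume that the coordinates of $y$ are independent. Then
$$L=\sum_k\int^{\theta_k}\frac{\mu_k(t)-y_k}{\sqrt{\Sigma_{kk}(t)}}\,dt$$
is pivotal. This gives (2), which implies (1).

Assume (1), and change coordinates so that $W\Sigma W^T$ is the identity. Differences of support points span $\mathbb R^d$, so $W$ is continuously differentiable. The expression
$$\partial_i\psi_j=\sum_k\partial_iW_{jk}(\mu_k-y_k)+(W\Sigma)_{ji}$$
is symmetric in $i,j$ on the support. It is affine in $y$, so the symmetry holds for all $y\in\mathbb R^d$. Thus $\partial_iW_{jk}=\partial_jW_{ik}$, and $H=W\Sigma$ is symmetric.

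Since $H\Sigma^{-1}H$ is the identity, $\Sigma=H^2$ and $W=H^{-1}$, with $H$ positive definite. In particular $W$ is symmetric. Both $\partial_iW_{jk}$ and $\partial_i\Sigma_{jk}$ are therefore symmetric in all three indices.

Fix a point, and an orthonormal basis in which $H$ is diagonal at that point, with entries $\eta_j>0$. Differentiating $\Sigma=H^2$ and $H=W^{-1}$ gives, at that point,
$$\partial_i\Sigma_{jk}=-\eta_j\eta_k(\eta_j+\eta_k)\,\partial_iW_{jk}.$$
If this entry is nonzero, exchanging $i$ and $j$ gives $\eta_j(\eta_j+\eta_k)=\eta_i(\eta_i+\eta_k)$, so $\eta_i=\eta_j$. By symmetry $\eta_j=\eta_k$ as well. Hence $P(\partial_i\Sigma)P'=0$ for any two distinct eigenprojections $P,P'$ of $\Sigma$.

Choose a ball on which the multiplicities of the eigenvalues are constant. There the eigenvalues $\sigma,\sigma'$ and projections $P,P'$ are smooth. Differentiating $\Sigma P'=\sigma'P'$ gives
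$$0=P(\partial_i\Sigma)P'=(\sigma'-\sigma)P\,\partial_iP'.$$
So $\partial_iP'=P'\partial_iP'$. By symmetry this equals $P'(\partial_iP')P'$, which is zero because $P'^2=P'$.

The projections are thus constant, and $\Sigma$ is diagonal in one fixed basis throughout the ball. By analyticity it is diagonal on $\Theta$. The mixed derivatives of $A$ vanish, so the moment generating function of $y$ factorizes near zero. This is (3). ∎

**Proof of Theorem 3.2.** We first compute the price of $L_\star$ for any $\mathcal Y\subset\{0,1\}^d$. Its gradient is
$$\psi_j(y)=\sum_{y'}(y_j'-y_j)\sqrt{p_\theta(y')/p_\theta(y)},$$
which has mean zero by antisymmetry. Let $A_j$ and $B_j$ be the sums of $\sqrt{p_\theta(y)}$ over $y_j=1$ and over $y_j=0$. By the Cauchy–Schwarz inequality and (2.1),
$$v_j=(|\mathcal Y|-N_j)A_j^2+N_jB_j^2\le N_j(|\mathcal Y|-N_j),\qquad h_j=A_jB_j\ge\sqrt{\mu_j(1-\mu_j)}.\tag{5.1}$$
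In the multinomial family, this gives $\Pi(L_\star)\le K-1$.

For the lower bound, write $\ell_k=L(e_k,\cdot)$. By (2.1),
$$H_{jk}=H_{kj}=-\pi_k\,\partial_j\ell_k,\qquad\sum_kH_{jk}=0,\qquad v_j=\sum_kH_{jk}^2/\pi_k.\tag{5.2}$$
Suppose that the restricted price is $\varepsilon^{-2}<\infty$. Rescale $L$ so that $v_j\le1$ and $\rho_k\ge\varepsilon$. Then
$$|\partial_j\ell_k|\le\pi_k^{-1/2},\qquad-\partial_k\ell_k\ge\varepsilon\sqrt{(1-\pi_k)/\pi_k}.$$
Put $t=\log M$. We compare two routes from $0$ to $te_1$, both inside the restricted parameter set.

Fix $k\ge2$. On the segment $r(e_1+e_k)$, $0\le r\le t$, we have $\pi_k^{-1}=2+(K-2)e^{-r}$. Thus
$$|\ell_k(te_1+te_k)-\ell_k(0)|\le\int_0^t2\pi_k^{-1/2}dr\le3t+4\sqrt K.$$
On the segment $te_1+re_k$ we have $-\partial_k\ell_k\ge\varepsilon\sqrt{\pi_1/\pi_k}=\varepsilon e^{(t-r)/2}$. Hence
$$\ell_k(te_1)-\ell_k(0)\ge2\varepsilon(e^{t/2}-1)-3t-4\sqrt K.\tag{5.3}$$

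On the direct segment $re_1$, all classes $k\ge2$ have probability $(e^r+K-1)^{-1}$. Since $v_1\le1$, the Cauchy–Schwarz inequality gives
$$\frac1{K-1}\sum_{k\ge2}\partial_1\ell_k(re_1)\le\sqrt{\frac{e^r+K-1}{K-1}}\le\frac{e^{r/2}}{\sqrt{K-1}}+1.$$
Integrate over $[0,t]$ and compare with the average of (5.3) over $k$:
$$2\varepsilon(e^{t/2}-1)\le\frac{2(e^{t/2}-1)}{\sqrt{K-1}}+4t+4\sqrt K.$$
This is (3.1). Letting $M\to\infty$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $S=\sum_k\sqrt{\pi_k}$, so that $S\ge\gamma^{-1/2}$ on $\Theta_\gamma$. For $L_\star$, (5.1) gives
$$v_k=(K-1)\pi_k+(S-\sqrt{\pi_k})^2\le S^2(1+K\gamma^2),\qquad\rho_k\ge S-\sqrt\gamma\ge S(1-\gamma).\tag{5.4}$$
This proves the upper bound.

The second inequality in the lower bound follows from $\gamma(1-\gamma)\le1/m<\gamma$. The first is trivial if $m\ge K$. So let $2\le m<K$ and suppose that $\Pi_\gamma^\circ(L)=\varepsilon^{-2}<\infty$. With $\sigma(\theta)=\max_j\sqrt{v_j}>0$, we have on $\Theta_\gamma$
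$$\sum_kH_{jk}^2/\pi_k\le\sigma^2,\qquad H_{kk}\ge\varepsilon\sigma\sqrt{\pi_k(1-\pi_k)}.\tag{5.5}$$

Call the classes $k>m$ rare, and consider
$$\theta=(z,0,\dots,0,-r_{m+1},\dots,-r_K),\qquad|z|\le2b,\quad r_k\ge0.$$
Since $1/m<\gamma$, these points lie in $\Theta_\gamma$ for a small fixed $b>0$. The normalizer $Z=\sum_ke^{\theta_k}$ is bounded above and away from zero, and $\pi_k=e^{-r_k}/Z$ for rare $k$. For $j\le m$, $\pi_j$ is bounded away from $0$ and $1$. Constants below may depend on $L$, $K$ and $\gamma$.

*Step 1: the scale $\sigma$ is stable on average.* By (5.2) and (5.5), $-\partial_z\ell_1=H_{11}/\pi_1$ lies between two positive constant multiples of $\sigma$. Also,
$$|\partial_{r_k}\ell_1|=|H_{1k}|/\pi_1\le C_1e^{-r_k/2}(-\partial_z\ell_1).$$
For $r\in[r_0,\infty)^{K-m}$ put
$$\omega(r)=2C_1\sum_{k>m}(e^{-r_0/2}-e^{-r_k/2}),$$
with $r_0$ so large that $\omega\le b/2$. For $|z|\le3b/2$, the function $\ell_1(z+\omega(r),r)$ is nonincreasing in each $r_k$, and $\ell_1(z-\omega(r),r)$ is nondecreasing.

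Let $F(z)=\ell_1(z,r_0,\dots,r_0)$, which is strictly decreasing. It follows that
$$F(z+b/2)\le\ell_1(z,r)\le F(z-b/2),\qquad|z|\le b.$$
So $\ell_1(-b,r)-\ell_1(b,r)$ lies between $F(-b/2)-F(b/2)>0$ and $F(-3b/2)-F(3b/2)$. Therefore
$$0<c_2\le\int_{-b}^b\sigma(z,r)\,dz\le C_2\qquad\text{on }[r_0,\infty)^{K-m}.\tag{5.6}$$

*Step 2: entries of $H$ between rare classes average to zero.* For rare $k$ let $g_k(r)=\int_{-b}^b\ell_k\,dz$. For rare $j$, (5.5) and (5.6) give
$$\partial_{r_j}g_k=\int_{-b}^b\frac{H_{jk}}{\pi_k}\,dz=O(e^{r_k/2}).$$
Start from $(r_0,\dots,r_0)$ and move the coordinate $r_k$ last. This shows that $|g_k(r)|\le C(e^{r_k/2}+\|r\|_1)$. Hence $e^{-r_k/2}g_k$ is bounded on the cube $[N,2N]^{K-m}$, uniformly in large $N$.

Write $\langle\phi\rangle$ for the average of $\int_{-b}^b\sqrt Z\,\phi\,dz$ over this cube. For rare $j\ne k$, the quantity $\langle H_{jk}/\sqrt{\pi_k}\rangle$ is the average of $\partial_{r_j}(e^{-r_k/2}g_k)$, so it is $O(1/N)$. The columns of $H$ sum to zero, and thus, as $N\to\infty$,
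$$\sum_{k>m}\Big\langle\frac{H_{kk}}{\sqrt{\pi_k}}\Big\rangle=-\sum_{j\le m}\Big\langle\sum_{k>m}\frac{H_{jk}}{\sqrt{\pi_k}}\Big\rangle+o(1).\tag{5.7}$$

*Step 3: comparison of the two sides.* By (5.5), the left side of (5.7) is at least $\varepsilon(K-m)\langle\sigma\rangle-o(1)$.

Fix $j\le m$. Uniformly on the cube, $\sum_{k>m}|H_{jk}|=o(\sigma)$, so $\sum_{i\le m,\,i\ne j}H_{ji}=-H_{jj}+o(\sigma)$. By the Cauchy–Schwarz inequality,
$$\sum_{i\le m}\frac{H_{ji}^2}{\pi_i}\ge\frac{H_{jj}^2}{\pi_j}+\frac{(H_{jj}+o(\sigma))^2}{1-\pi_j}\ge(\varepsilon^2-o(1))\sigma^2.$$
Thus $\sum_{k>m}H_{jk}^2/\pi_k\le(1-\varepsilon^2+o(1))\sigma^2$. The right side of (5.7) is then at most
$$m\sqrt{(K-m)(1-\varepsilon^2)}\,\langle\sigma\rangle+o(1).$$
By (5.6) we may divide by $\langle\sigma\rangle$ and let $N\to\infty$. We obtain $\varepsilon^2(K-m)\le m^2(1-\varepsilon^2)$, which is the claim. ∎

**Proof of Theorem 3.4.** Part (3) is (5.1).

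For (1), take
$$L(y,\theta)=2\sum_j\left\{y_j\sqrt{\frac{1-\mu_j}{\mu_j}}+(1-y_j)\sqrt{\frac{\mu_j}{1-\mu_j}}\right\},\qquad\psi_k=\sum_j\frac{\Sigma_{jk}}{\Sigma_{jj}}\,\frac{\mu_j-y_j}{\sqrt{\Sigma_{jj}}}.$$
The ratio $\Sigma_{jk}/\Sigma_{jj}=E(y_k\mid y_j=1)-E(y_k\mid y_j=0)$ lies in $[-1,1]$, so $v_k\le d^2$. Also, $h_k=\sum_j\Sigma_{jk}^2\Sigma_{jj}^{-3/2}\ge\sqrt{\Sigma_{kk}}$.

For (2), let $L$ be convex with price $\varepsilon^{-2}$, scaled so that $v_j\le1$ and $\rho_j\ge\varepsilon$. Fix neighbours $y_0,y_1$ and put
$$g=y_1-y_0,\qquad\ell=L(y_1,\cdot),\qquad u(\theta)=\log\frac{p_\theta(y_0)}{p_\theta(y_1)}=u(0)-g^T\theta.$$
Choose $w$ with $w^Ty_0=w^Ty_1\ge w^Ty+2$ for all other $y\in\mathcal Y$. Let $\theta_R=\theta+Rw$ and $R\to\infty$. The following estimates are locally uniform in $\theta$.

The other points have total probability $O(e^{-2R})$, and $p_{\theta_R}(y_1)\to(1+e^{u(\theta)})^{-1}$. By (2.1) and the Cauchy–Schwarz inequality,
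$$H(\theta_R)=-p_{\theta_R}(y_1)\nabla\ell(\theta_R)\,g^T+O(e^{-R}).$$
Since $H$ is symmetric, $\nabla\ell(\theta_R)=-\kappa_R(\theta)g+O(e^{-R})$ for a scalar $\kappa_R(\theta)$. Applying $\rho_j\ge\varepsilon$ to a coordinate with $g_j=\pm1$ gives $\kappa_R(\theta)\ge\varepsilon e^{u(\theta)/2}-o(1)$.

Because $w^Tg=0$, the derivative of $R\mapsto\ell(\theta_R)$ is $O(e^{-R})$. This function therefore has a finite limit $F(\theta)$. Being convex, it is nonincreasing, so $\ell(\theta)\ge F(\theta)$. If $u(\theta)\ge u(\theta')$, integrate $\nabla\ell$ from $\theta'_R$ to $\theta_R$ and let $R\to\infty$. This gives
$$L(y_1,\theta)\ge F(\theta)\ge F(\theta')+2\varepsilon\big(e^{u(\theta)/2}-e^{u(\theta')/2}\big).\tag{5.8}$$

Now take $y_0$ and $j$ attaining $D$, and let $\mathcal N$ be the corresponding $D$ neighbours. Fix $\theta'$ and put
$$\theta^t=\theta'+t(2y_{0j}-1)e_j,\qquad q_y=\frac{p_{\theta'}(y)}{p_{\theta'}(y_0)},\qquad\Phi(t)=\sum_{y\in\mathcal N}\sqrt{q_y}\,L(y,\theta^t).$$
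Along this ray, $u$ increases by $t$ for every $y\in\mathcal N$. So (5.8) gives $\Phi(t)\ge2\varepsilon De^{t/2}-C$ for $t\ge0$.

On the other hand, $p_{\theta^t}(y)\ge q_ye^{-t}p_{\theta'}(y_0)$ for $y\in\mathcal N$. Together with $v_j\le1$, this gives
$$\Phi'(t)\le e^{t/2}\sqrt{D/p_{\theta'}(y_0)}.$$
Letting $t\to\infty$ yields $\varepsilon^{-2}\ge D\,p_{\theta'}(y_0)$. Since $y_0$ is a vertex, $p_{\theta'}(y_0)$ can be made arbitrarily close to one. ∎

**Proof of Proposition 3.5.** Suppose that the price is finite, and scale $L$ so that $v_1,v_2\le1$. Let $\sigma=e^{\theta_2}$, $z=(y-\theta_1)/\sigma$ and $q=\sigma z\,p_\theta(y)$. Direct differentiation gives $\partial_1q=\partial_2p_\theta$ and $\partial_2q=\sigma(z^3-z)p_\theta$.

Let $\chi(\theta)\ge0$ be smooth, nonzero and compactly supported. Since $\partial_1\psi_2=\partial_2\psi_1$, for each $y$,
$$\int\{\psi_2\,\partial_1(\chi q)-\psi_1\,\partial_2(\chi q)\}\,d\theta=0.$$
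Integrate over $y$. The Cauchy–Schwarz inequality justifies Fubini's theorem and, with $E(z^3-z)^2=10$, gives
$$\int\chi h_2\,d\theta\le\int\sigma\big(|\partial_1\chi|+|\partial_2\chi|+\sqrt{10}\,\chi\big)\,d\theta.$$
Translating $\chi$ towards $\theta_2=-\infty$ shows that $\inf h_2=0$. As $I_2=2$, this is a contradiction. ∎

**Proof of Lemma 3.6.** We combine the local expansion of Knight and Fu (2000) with the primal–dual argument of Wainwright (2009).

First restrict (1.2) to vectors supported in $T$. Write $\theta=\theta^*+\delta_nt$ with $t\in V$, and $\beta=\delta_nb$, $\beta^*=\delta_nb^*$. The restricted problem is to minimize $Q_n(t,b)+\tau\|b\|_1$, where
$$Q_n(t,b)=\delta_n^{-2}\{f_n(\theta,\beta)-f_n(\theta^*,\beta^*)\}.$$
The gradient of $Q_n$ at $(0,b^*)$ has mean zero and is $O_P(n^{-1/2}\delta_n^{-1})=o_P(1)$. In the limit, the active signs are independent of the response. By the law of large numbers and continuity of $\nabla^2L$, the Hessian of $Q_n$ converges in probability, uniformly on compact sets, to that of
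$$Q(t,b)=\tfrac12t^TH(\theta^*)t+\tfrac12\sum_{(k,j)\in T}h_k(\theta^*)(b_{kj}-b^*_{kj})^2.$$
Hence $Q_n\to Q$ and $\nabla Q_n\to\nabla Q$ in the same sense.

The minimizer of $Q+\tau\|b\|_1$ has $t=0$ and soft-thresholds $b^*_{kj}$ at $\tau/h_k$. It stays in a fixed compact set, and $Q$ is strongly convex. By convexity, with probability tending to one restricted minimizers exist, and all of them are within $o_P(1)$ of this point, uniformly in $\tau\ge0$.

Note that $h_k|b^*_{kj}|=a\rho_k$. For $\tau\le\tau_+-\eta$, all coordinates in $T$ are therefore nonzero. For $\tau>\tau_++\eta$, one coordinate of $\nabla_bQ_n$ has modulus $\tau_++o_P(1)<\tau$, so that coefficient is zero.

It remains to examine the gradient outside $T$. Condition on the responses and the active signs. The remaining columns are still independent uniform signs. Split the sample into the boundedly many cells on which the response and the active signs are constant. By Hoeffding's inequality,
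$$\max_{\text{cells},\ (l,j)\notin T}\Big|\frac1n\sum_{i\in\text{cell}}x_{ilj}\Big|=O_P(\delta_n).$$
At a restricted minimizer, the fitted parameter is constant on each cell and within $O_P(\delta_n)$ of $\theta^*$. So, uniformly in $\tau$ and $(l,j)\notin T$,
$$\frac{\partial f_n}{\partial\beta_{lj}}=\frac1n\sum_ix_{ilj}\psi_l(y_i,\theta^*)+O_P(\delta_n^2).$$
The sums are conditionally independent across $j$, with variance $n(v_l+o_P(1))$.

We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). If $S_n$ is a sum of $n$ independent, centred, uniformly bounded variables with variance $s_n^2\asymp n$, then
$$\log P(S_n>xs_n)=-(1+o(1))x^2/2\qquad\text{for }x\to\infty,\ x=o(\sqrt n).$$
The union bound and independence now give, uniformly in $\tau$,
$$\max_{(l,j)\notin T}|\partial f_n/\partial\beta_{lj}|=(\tau_-+o_P(1))\,\delta_n.$$

If $\tau<\tau_--\eta$, no restricted minimizer satisfies the KKT conditions of (1.2). If $\tau\ge\tau_-+\eta$, these conditions hold strictly outside $T$. The minimizers of (1.2) are then exactly the restricted minimizers. ∎

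**Proof of Theorem 3.7.** (1) If $a^2>\Pi(L)$, choose $\tau$ strictly between $\sup\sqrt{v_j}$ and $a\inf\rho_k$, and apply Lemma 3.6.

If $a^2<\Pi(L)$, choose $\theta',\theta'',j,k$ with $\sqrt{v_j(\theta')}>a\rho_k(\theta'')$, and let $T=\{(k,1)\}$. Along a subsequence, $\lambda_n/\delta_n$ stays on one side of the midpoint of these two numbers. Lemma 3.6 gives failure at $\theta'$ or at $\theta''$.

(2) There are $\theta^*$ and $k$ such that $T=\{(k,1)\}$ has $\tau_+<\tau_-$. Apply Lemma 3.6 with $\eta<(\tau_--\tau_+)/2$.

(3) Let $\bar y_k$ and $\hat\sigma_k^2$ be the sample mean and variance of the $y_{ik}$, and put
$$Z_{kj}=\frac1{n\hat\sigma_k}\sum_ix_{ikj}(y_{ik}-\bar y_k).$$
On $T$ we have $E(x_{ikj}y_{ik})=I_k\beta^*_{kj}+O(\delta_n^2)$, so $|Z_{kj}|/\delta_n\to a$ in probability. Outside $T$, Hoeffding's inequality gives $\max|Z_{kj}|\le(1+o_P(1))\delta_n$. For $a>1$, thresholding at $(1+a)\delta_n/2$ recovers $T$.

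For $a<1$, let $P_j$ be the law when $J=j$, and let $\Lambda_j$ be its likelihood ratio against $\beta^*=0$. Under $P_j$, $\log\Lambda_j$ has mean $(a^2+o(1))\log p$ and variance $O(\log p)$. For $a^2<b<1$ and any estimator $\hat J$,
$$\frac1p\sum_jP_j(\hat J=j)\le P_1(\Lambda_1>p^b)+p^{b-1}\to0.\qquad∎$$

**Proof of Corollary 3.8.** The negative statements follow from Theorems 3.2, 3.3 and 3.7. The positive statement in (1) follows from Lemma 3.6 and (5.1).

For (2), $f_n$ is a sum of exponentials of linear functions. So $\log f_n$ is convex, and therefore $\sqrt{f_n}$ is convex. Once every class has been observed, (3.2) is coercive for $\theta\in V$.

Let $\lambda$ be the penalty level in (3.2). By the KKT conditions, a minimizer of (3.2) restricted to $T$ is a restricted minimizer of (1.2) at level $\lambda\sqrt{f_n/2}$, with $f_n$ evaluated at that point. The proof of Lemma 3.6 shows that $f_n=2S^2+o_P(1)$ at all restricted minimizers, where $S=\sum_k\sqrt{\pi_k(\theta^*)}$. The effective level is thus
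$$\tau=cS\sqrt{1+K\gamma^2}+o_P(1).$$
By (5.4), its limit lies strictly between $\tau_-$ and $\tau_+$. Every restricted minimizer therefore has support $T$ and satisfies the KKT conditions strictly outside $T$. By convexity, these are exactly the minimizers of (3.2). ∎
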